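\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Alg}{\mathbb A}
\newcommand{\DQ}{\widehat{\mathbb Q}}
\newcommand{\st}{{\sf st}}
\newcommand{\du}{{\sf in}}
\newcommand{\ii}{\mathbf i}
\newcommand{\diag}{{\rm diag}}
\newcommand{\cond}{{\rm cond}}

\begin{document}

\title{A Hoffman-Wielandt type inequality for both parts of the spectrum of a dual quaternion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
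\maketitle

\begin{abstract}
The known Hoffman-Wielandt type inequalities for dual quaternion matrices use the total order of dual numbers. They say nothing about the infinitesimal parts of the eigenvalues once the inequality between the standard parts is strict. In this paper, we prove an inequality in real norms which matches both parts of the eigenvalues of two dual quaternion Hermitian matrices by one permutation. It involves neither the order of the matrices nor any spectral gap. The only additional quantities are the spectral norms of the infinitesimal parts of the two eigenvector matrices, and neither can be omitted. The inequality also holds for singular values, matched up to sign, and this answers a question of Ling, He, Qi and Feng. We then treat diagonalizable matrices over multidual and hyper-dual quaternions in the Schatten $p$-norms, $2\le p\le\infty$, with constants depending only on the algebra and the eigenvector condition numbers. Finally, we show that a Hermitian matrix whose infinitesimal part has spectral norm at most one has a regularized spectrum that is stable to accuracy $O(\eta)$ in mean square, at all tolerances outside a set of logarithmic measure $O(\eta^{-2}\log(1/\eta))$ as $\eta\to0$. This order is optimal among bounds independent of the matrix size.
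\end{abstract}

\section{Introduction}

Dual quaternions go back to Clifford \cite{Cl73}. A unit dual quaternion represents a rigid motion: its standard part gives the rotation, and the translation is carried by its infinitesimal part. Matrices of dual quaternions occur in multi-agent formation control \cite{QWL} and in simultaneous localization and mapping \cite{CQ23}. Qi and Luo \cite{QL21} proved that a dual quaternion Hermitian matrix is unitarily diagonalizable with dual number eigenvalues, and that every dual quaternion matrix has a singular value decomposition. A minimax principle \cite{LQY22} and several eigenvalue algorithms \cite{CZ24,CQ23} followed. Ling, He, Qi and Feng \cite{LHQF} proved a von Neumann type trace inequality and used it to obtain the Hoffman-Wielandt type inequality
\begin{equation}\label{lex}
\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|_F
\end{equation}
for Hermitian $A$ and $B$. They proved the analogue for singular values when $A-B$ is appreciable, and left open the case $A_\st=B_\st\ne O$.

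The purpose of such an inequality is to say how far the spectrum moves when the data are perturbed. However, the two sides of \eqref{lex} are dual numbers, compared lexicographically \cite{QLY21}. If the inequality between their standard parts is strict, then \eqref{lex} holds whatever the infinitesimal parts are. The difficulty is genuine. The matrices
\begin{equation}\label{jump}
\begin{bmatrix}\epsilon&0\\0&-\epsilon\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}\epsilon&\delta\\ \delta&-\epsilon\end{bmatrix}
\end{equation}
have the eigenvalues $\pm\epsilon$ and $\pm\delta$, however small the real number $\delta>0$ is. Accordingly, the estimates for the infinitesimal parts in the analysis of the Jacobi method \cite{CZ24} depend on the order of the matrix and on the smallest gap in the spectrum of its standard part. Ling, Pan and Qi \cite{LPQ24} introduced a metric that records both parts of an error and applied it to least squares problems. Parusi\'nski and Rainer \cite{PR26} showed that the first derivatives of eigenvalues, which correspond to our infinitesimal parts, are continuous in an integrated sense but not uniformly so. The bounds for normal and diagonalizable complex or quaternion matrices \cite{BHJ23,Bh97,HW53} do not resolve the problem, because the usual block triangular representation of a dual matrix has only the standard parts as its eigenvalues. To our knowledge, no bound for the infinitesimal parts has been available that is free of both the order and the gaps.

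In this paper, we prove such a bound. For a weight $\tau>0$, put
$$\|A\|_{F,\tau}=\big(\tau^2\|A_\st\|_F^2+\|A_\du\|_F^2\big)^{1/2},$$
and let $d_\tau(A,B)$ be the corresponding optimal matching distance between the spectra of two Hermitian matrices. Let $\kappa(A)$ be the least spectral norm of the infinitesimal part of a unitary matrix that diagonalizes $A$. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{intro}
\sqrt{d_\tau(A,B)}\le\sqrt{\|A-B\|_{F,\tau}}+10\sqrt{(\kappa(A)+\kappa(B))\,\|A_\st-B_\st\|_F}
\end{equation}
for all dual quaternion Hermitian matrices $A$ and $B$ of the same order. The last term vanishes in two cases. If $A_\st=B_\st$, we recover the infinitesimal case of \eqref{lex}. If $\kappa(A)=\kappa(B)=0$, the entries are complex and $\tau=1$, we recover the original theorem of Hoffman and Wielandt \cite{HW53} for the normal matrices $A_\st+\ii A_\du$ and $B_\st+\ii B_\du$. In general, the last term is needed, and the eigenvalues cannot be paired in decreasing order. For the matrix of a formation, $\kappa$ is bounded by the physical size of the formation, however close its eigenvalues are.

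We develop \eqref{intro} in three directions. It holds for singular values, matched up to sign, which settles the question in \cite{LHQF}. Up to a constant depending on the algebra and on the eigenvector condition numbers, it holds for diagonalizable matrices over higher order dual numbers, in every Schatten $p$-norm with $2\le p\le\infty$. It also applies to Hermitian matrices with arbitrarily large $\kappa$. If $\|A_\du\|_2\le1$, then at most tolerances $A$ is close to a well-conditioned matrix, and \eqref{intro} shows that all such matrices have nearly the same spectrum.

The doubly stochastic matrix used in \cite{HW53} does not give \eqref{intro}; see Example \ref{ex3}. We start instead from the method of Bhatia, Davis and McIntosh \cite{BDM83} for the spectral norm, which combines Fourier multipliers with the fact that a large submatrix of a unitary matrix has norm one. We apply this fact on every level set of the dual variables of the assignment problem. The main step is a decomposition by scales which allows us to integrate over the levels with no loss depending on the order.

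Section \ref{prelim} fixes notation and introduces $\kappa$. Section \ref{levels} contains the matching lemma on which the proofs rest. Section \ref{HW} proves \eqref{intro} and its version for singular values. Section \ref{higher} deals with Schatten norms and higher order dual numbers, and Section \ref{tolerance} with ill-conditioned matrices. We conclude in Section \ref{concl}.

\section{Preliminaries}\label{prelim}

\subsection{Quaternion and dual quaternion matrices}

We write $\Q$ for the quaternions. For a quaternion matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\ldots$ be its singular values and $\|M\|_{(p)}$ their $\ell_p$-norm. Thus $\|M\|_F=\|M\|_{(2)}$ is the Frobenius norm and $\|M\|_2=\|M\|_{(\infty)}$ is the spectral norm. If $M=M'+M''\mathbf j$ with $M',M''$ complex, the complex adjoint of $M$ is
$$
\mathcal J(M)=\begin{bmatrix}M'&M''\\-\overline{M''}&\overline{M'}\end{bmatrix}.
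$$
The map $\mathcal J$ preserves sums, products and conjugate transposes, and it repeats each singular value twice \cite{Zh97}. Hence the inequalities of Weyl and Mirsky \cite{Bh97,Mir60},
\begin{equation}\label{WM}
|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|_2,\qquad \sum_i(\sigma_i(M)-\sigma_i(N))^2\le\|M-N\|_F^2,
\end{equation}
hold for quaternion matrices.

A dual quaternion is $q=q_\st+q_\du\epsilon$, where $q_\st,q_\du\in\Q$ and $\epsilon$ is central with $\epsilon^2=0$. It is a dual number if both parts are real. Dual numbers are ordered lexicographically, standard part first. We write $\DQ^{m\times n}$ for the set of matrices $A=A_\st+A_\du\epsilon$ with $A_\st,A_\du\in\Q^{m\times n}$, and put $A^*=A_\st^*+A_\du^*\epsilon$. A square matrix $A$ is Hermitian if $A^*=A$, and unitary if $A^*A=AA^*=I$.

\begin{Thm}[\cite{QL21}]\label{QL}
Every Hermitian $A\in\DQ^{m\times m}$ can be written as $U\diag(\lambda_1(A),\ldots,\lambda_m(A))U^*$ with $U$ unitary and with unique dual numbers $\lambda_1(A)\ge\ldots\ge\lambda_m(A)$. Every $A\in\DQ^{m\times n}$ can be written as $U\Sigma V^*$ with $U,V$ unitary and $\Sigma$ diagonal, with unique dual numbers $\sigma_1(A)\ge\ldots\ge\sigma_s(A)\ge0$ on the diagonal, where $s=\min\{m,n\}$.
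\end{Thm}

From now on, all norms are real valued. For $\tau>0$ and a dual number $q$, put $|q|_\tau=(\tau^2q_\st^2+q_\du^2)^{1/2}$. For Hermitian $A,B\in\DQ^{m\times m}$, put
$$
d_\tau(A,B)=\min_\nu\Big(\sum_{i=1}^m|\lambda_i(A)-\lambda_{\nu(i)}(B)|_\tau^2\Big)^{1/2}.
$$
Throughout the paper, $\nu$ denotes a permutation. In kinematics, $\tau$ is the length used to compare angles with displacements.

\subsection{The dual condition number}

\begin{Def}
The dual condition number $\kappa(A)$ of a Hermitian $A\in\DQ^{m\times m}$ is the minimum of $\|U_\du\|_2$ over all unitary $U$ such that $U^*AU$ is diagonal.
\end{Def}

\begin{Prop}\label{kappa}
The minimum is attained. It equals the least value of $\|K\|_2$ over all decompositions
\begin{equation}\label{DK}
A_\du=D+KA_\st-A_\st K,\qquad K^*=-K,\qquad DA_\st=A_\st D.
\end{equation}
\end{Prop}

\begin{proof}
The unitary matrices are exactly the matrices $U=(I+K\epsilon)U_\st$ with $U_\st$ unitary and $K^*=-K$, and then $\|U_\du\|_2=\|K\|_2$. We have $U^*AU=U_\st^*(A_\st+D\epsilon)U_\st$, where $D=A_\du-KA_\st+A_\st K$ is Hermitian. For a given $K$, some $U_\st$ makes this diagonal if and only if $D$ commutes with $A_\st$. The admissible $K$ form a real affine space, which is nonempty by Theorem \ref{QL}. Hence the minimum is attained.
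\end{proof}

In particular, $\kappa(A)=0$ if and only if $A_\st$ and $A_\du$ commute. If distinct eigenvalues of $A_\st$ differ by at least $g$, then solving \eqref{DK} in an eigenbasis gives $\kappa(A)\le\|A_\du\|_F/g$. But $\kappa(A)$ may be small when the gaps are tiny. For example, the relative configuration adjacency matrix of a formation \cite{QWL} has the form $G^*LG$, where $L$ is real symmetric and $G$ is diagonal. The diagonal entries of $G$ are $r_i+\frac12p_ir_i\epsilon$, with attitudes $r_i$ and positions $p_i$. Hence $\kappa(G^*LG)\le\frac12\max_i|p_i|$ for every $L$.

\subsection{Schur multipliers}

Denote the entrywise product by $\circ$. We call an array $T$ a \emph{$c$-multiplier} if $\|T\circ M\|_{(p)}\le c\|M\|_{(p)}$ for every complex matrix $M$ of the same size and every $p\in[1,\infty]$. The entrywise product of a $c$-multiplier and a $c'$-multiplier is a $cc'$-multiplier.

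\begin{Lem}\label{mult}
Let $z_{ij}=\zeta_i-\zeta'_j$, where $(\zeta_i)$ and $(\zeta'_j)$ are finite lists in $\C=\R^2$.
\begin{itemize}
\item[{\rm(a)}] If $f$ is the Fourier transform of a complex measure on $\R^2$ of total variation at most $c$, then $(f(z_{ij}/s))$ is a $c$-multiplier for every $s>0$.
\item[{\rm(b)}] If $|z_{ij}|\ge r>0$ for all $i,j$, then $(1/z_{ij})$ and $({\rm Im}(z_{ij})/|z_{ij}|^2)$ are $(3/r)$-multipliers.
\end{itemize}
When the array is real, the same bounds hold for quaternion matrices $M$.
\end{Lem}

\begin{proof}
For $f(z)=e^{\ii\langle w,z\rangle}$, the array multiplies $M$ on both sides by diagonal unitary matrices. Integration gives (a). The first claim in (b) is the estimate for the Sylvester equation with normal coefficients \cite{BDK89,BDM83}, whose constant is less than $2.91$; see also \cite[Section VII.2]{Bh97}. The second follows from ${\rm Im}(z)/|z|^2=(1/\bar z-1/z)/(2\ii)$. If $T$ is real, then $\mathcal J(T\circ M)$ is the entrywise product of $\mathcal J(M)$ with the array obtained by repeating both lists twice. This proves the last statement.
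\end{proof}

\section{A matching lemma}\label{levels}

Fix $2\le p<\infty$ and a nonnegative $m\times m$ array $(\rho_{ij})$, and let
$$d=\min_\nu\Big(\sum_i\rho_{i\nu(i)}^p\Big)^{1/p}.$$
By duality for the assignment problem \cite[Chapter 17]{Sch03}, there are a minimizing permutation $\nu$ and real numbers $u_i,w_j$ such that
\begin{equation}\label{dual}
u_i-w_j\le\rho_{ij}^p\quad\text{for all }i,j,\qquad u_i-w_{\nu(i)}=\rho_{i\nu(i)}^p\quad\text{for all }i.
\end{equation}
For a level $t\in\R$, put $I(t)=\{i:u_i>t\}$ and $J(t)=\{j:w_j<t\}$. We partition these sets into
$$
I_a(t)=\{i:4^{ap}\le u_i-t<4^{(a+1)p}\},\qquad J_b(t)=\{j:4^{bp}\le t-w_j<4^{(b+1)p}\},
$$
where $a,b\in\Z$. For $M\in\Q^{m\times m}$, let $M(t)$ be its submatrix on $I(t)\times J(t)$, and let $M_{ab}(t)$ be its block on $I_a(t)\times J_b(t)$. Empty matrices have norm zero.

For fixed $r$, the blocks with $b-a=r$ share no rows and no columns, so they form a direct sum. Consequently, every matrix $N$ on $I(t)\times J(t)$ with blocks $N_{ab}$ satisfies
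\begin{equation}\label{diagonals}
\|N\|_2\le\sum_{r\in\Z}\max_a\|N_{a,a+r}\|_2,\qquad
\|N\|_{(p)}\le\sum_{r\in\Z}\Big(\sum_a\|N_{a,a+r}\|_{(p)}^p\Big)^{1/p}.
\end{equation}

\begin{Lem}\label{level}
The following statements hold.
\begin{itemize}
\item[{\rm(a)}] If $i\in I_a(t)$ and $j\in J_b(t)$, then $\rho_{ij}\ge4^{\max\{a,b\}}$.
\item[{\rm(b)}] The set of $t$ with $(i,j)\in I(t)\times J(t)$ has length at most $\rho_{ij}^p$.
\item[{\rm(c)}] For every $M\in\Q^{m\times m}$,
$$\int_\R\sum_{a,b}2^{-(a+b)p}\|M_{ab}(t)\|_{(p)}^p\,dt\le4^p\pi\|M\|_{(p)}^p.$$
\item[{\rm(d)}] Let $X\in\Q^{m\times m}$ satisfy $\sigma_m(X)\ge1$. If $X(t)=H(t)+Z(t)$ with $H$ measurable and $\|Z(t)\|_2\le\theta$ for all $t$, then
$$(1-\theta)\,d\le\Big(\int_\R\|H(t)\|_{(p)}^p\,dt\Big)^{1/p}.$$
\end{itemize}
\end{Lem}

\begin{proof}
By \eqref{dual}, $\rho_{ij}^p\ge(u_i-t)+(t-w_j)$, which gives (a). The set in (b) is $\{t:w_j<t<u_i\}$, so (b) also follows from \eqref{dual}.

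(c) If $i\in I_a(t)$ and $j\in J_b(t)$, then
$$2^{-(a+b)p}\le\frac{4^p}{\sqrt{(u_i-t)(t-w_j)}}.$$
The integral of the right-hand side over $w_j<t<u_i$ equals $4^p\pi$. Summing over the entries, we obtain for every matrix $N$
\begin{equation}\label{frob}
\int_\R\sum_{a,b}2^{-(a+b)p}\|N_{ab}(t)\|_F^2\,dt\le4^p\pi\|N\|_F^2.
\end{equation}
This proves (c) for $p=2$.

Let $p>2$. For $h>0$, put $\phi_h(M)=\sum_i(\sigma_i(M)-h)_+^2$. Truncating the singular values at $h$ gives $M=M'+N$ with $\|M'\|_2\le h$ and $\|N\|_F^2=\phi_h(M)$. Every block of $M'$ has spectral norm at most $h$. Hence \eqref{WM} gives $\phi_h(M_{ab}(t))\le\|N_{ab}(t)\|_F^2$, and \eqref{frob} yields
$$
\int_\R\sum_{a,b}2^{-(a+b)p}\phi_h(M_{ab}(t))\,dt\le4^p\pi\,\phi_h(M).
$$
Multiply by $h^{p-3}$ and integrate over $h>0$. Since $\int_0^\infty(\sigma-h)_+^2h^{p-3}dh=c_p\sigma^p$ with $0<c_p<\infty$, we obtain (c).

(d) We may assume $\theta<1$. Let $k(t)$ be the number of indices $i$ with $w_{\nu(i)}<t<u_i$. By \eqref{dual}, $\int k(t)\,dt=d^p$. Moreover, $u_i\ge w_{\nu(i)}$ for all $i$. Thus, for $t$ different from all $u_i$ and $w_j$,
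$$
|I(t)|+|J(t)|-m=\#\{i:u_i>t\}-\#\{i:w_{\nu(i)}>t\}=k(t).
$$
Consider the vectors $\mathbf v$ supported in $J(t)$ for which $X\mathbf v$ is supported in $I(t)$. They form a right subspace of dimension at least $|J(t)|-(m-|I(t)|)=k(t)$. On this subspace, $\|X(t)\mathbf v\|_2=\|X\mathbf v\|_2\ge\|\mathbf v\|_2$. So $X(t)$ has at least $k(t)$ singular values that are at least $1$. By \eqref{WM}, $\|H(t)\|_{(p)}^p\ge(1-\theta)^pk(t)$. Integration completes the proof.
\end{proof}

\section{Hoffman-Wielandt type inequality for both parts}\label{HW}

We first treat eigenvalues.

\begin{Thm}\label{main}
Let $A,B\in\DQ^{m\times m}$ be Hermitian, and let $\kappa=\kappa(A)+\kappa(B)$. For every $\tau>0$,
\begin{equation}\label{maineq}
\sqrt{d_\tau(A,B)}\le\sqrt{\|A-B\|_{F,\tau}}+10\sqrt{\kappa\|A_\st-B_\st\|_F}.
\end{equation}
Consequently, for every $\theta>0$,
$$
d_\tau(A,B)\le(1+\theta)\|A-B\|_{F,\tau}+100(1+\theta^{-1})\,\kappa\|A_\st-B_\st\|_F.
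$$
\end{Thm}

\begin{proof}
Put $\delta=\|A_\st-B_\st\|_F$ and $d=d_\tau(A,B)$. Write $A=U\Lambda U^*$ and $B=V\Lambda'V^*$ as in Theorem \ref{QL}, with $\|U_\du\|_2=\kappa(A)$ and $\|V_\du\|_2=\kappa(B)$. Let
$$
U^*V=X+Y\epsilon,\qquad U^*(A-B)V=E+F\epsilon.
$$
Then $X$ is unitary, $\|Y\|_2\le\kappa$, $\|E\|_F=\delta$ and $\|F\|_F\le\|A_\du-B_\du\|_F+\kappa\delta$. Therefore
\begin{equation}\label{resid}
\|E+F\epsilon\|_{F,\tau}\le\|A-B\|_{F,\tau}+\kappa\delta.
\end{equation}
Write $\lambda_i(A)-\lambda_j(B)=x_{ij}+y_{ij}\epsilon$. Since $E+F\epsilon=\Lambda U^*V-U^*V\Lambda'$, we have
\begin{equation}\label{system}
E_{ij}=x_{ij}X_{ij},\qquad F_{ij}=y_{ij}X_{ij}+x_{ij}Y_{ij}.
\end{equation}

We apply Section \ref{levels} with $p=2$ and $\rho_{ij}=(\tau^2x_{ij}^2+y_{ij}^2)^{1/2}$. Fix $\omega>0$ and a level $t$. On the block $I_a(t)\times J_b(t)$, put
$$
s=\omega\,2^{a+b},\qquad \chi_{ij}=\frac{\sin(x_{ij}/s)}{x_{ij}/s},
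$$
with $\chi_{ij}=1$ if $x_{ij}=0$. We have $|\chi_{ij}|\le1$ and $|1-\chi_{ij}|\le|x_{ij}|/(\pi s)$, by the elementary inequality $\sin x\ge x-x^2/\pi$ for $x\ge0$.

Omit the subscripts $ij$ for a moment. By \eqref{system}, $\rho^2X=\tau^2xE+yF-xyY$, and $\rho>0$ on the block. Hence, entry by entry,
\begin{equation}\label{split}
X=\chi\,\frac{\tau^2xE+yF}{\rho^2}\;+\;(1-\chi)X\;-\;s\sin(x/s)\,\frac y{\rho^2}\,Y.
\end{equation}
Assembling the blocks gives $X(t)=H'(t)+H''(t)+Z(t)$, where the three matrices correspond to the three terms of \eqref{split}. We estimate them in turn.

By the Cauchy-Schwarz inequality, $|H'(t)_{ij}|^2\le(\tau^2|E_{ij}|^2+|F_{ij}|^2)/\rho_{ij}^2$. Lemma \ref{level}(b) gives
$$
\int\|H'(t)\|_F^2\,dt\le\|E+F\epsilon\|_{F,\tau}^2.
$$
Next, \eqref{system} gives $|H''(t)_{ij}|\le|E_{ij}|/(\pi\omega2^{a+b})$ on the block $(a,b)$. By Lemma \ref{level}(c),
$$
\int\|H''(t)\|_F^2\,dt\le\frac{16\,\delta^2}{\pi\omega^2}.
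$$
Finally, the numbers $\tau x_{ij}+\ii y_{ij}$ are differences of two lists of complex numbers. By Lemma \ref{level}(a), their moduli are at least $4^{\max\{a,b\}}$ on the block $(a,b)$. Lemma \ref{mult} shows that, on this block, $(\sin(x_{ij}/s))$ is a $1$-multiplier and $(y_{ij}/\rho_{ij}^2)$ is a $(3\cdot4^{-\max\{a,b\}})$-multiplier. Both arrays are real. Thus
$$
\|Z_{ab}(t)\|_2\le3\,\omega\,2^{a+b}\,4^{-\max\{a,b\}}\kappa=3\,\omega\kappa\,2^{-|a-b|}.
$$
Since $\sum_r2^{-|r|}=3$, \eqref{diagonals} gives $\|Z(t)\|_2\le9\omega\kappa$.

Lemma \ref{level}(d), Minkowski's inequality and \eqref{resid} now yield
$$
d\le\|A-B\|_{F,\tau}+\kappa\delta+9\omega\kappa d+\frac{4\delta}{\sqrt\pi\,\omega}.
$$
Take the infimum over $\omega>0$. As $36/\sqrt\pi<21$, we obtain $d\le\|A-B\|_{F,\tau}+\kappa\delta+2\sqrt{21\kappa\delta d}$, that is,
$$
\big(\sqrt d-\sqrt{21\kappa\delta}\big)^2\le\|A-B\|_{F,\tau}+22\kappa\delta.
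$$
Since $\sqrt{21}+\sqrt{22}<10$, this proves \eqref{maineq}. The second inequality follows by squaring.
\end{proof}

\begin{ReK}
The Hoffman-Wielandt theorem computes the distance between two unitary orbits. Theorem \ref{main} does this up to an absolute factor for the well-conditioned parts of dual orbits. Consider all Hermitian $A',B'$ with the same eigenvalues as $A,B$, respectively, and with $\kappa(A')+\kappa(B')\le\tau$. Then
$$\tfrac1{121}\,d_\tau(A,B)\le\inf\|A'-B'\|_{F,\tau}\le d_\tau(A,B).$$
The lower bound follows from \eqref{maineq}, and diagonal matrices give the upper bound.
\end{ReK}

The following examples explain the form of the theorem and of its proof.

\begin{example}
Both condition numbers are needed. Let $A$ and $B$ be the matrices in \eqref{jump}. Then $\kappa(A)=0$ and $\kappa(B)=1/(2\delta)$, and
$$
d_\tau(A,B)\ge\sqrt2=2\kappa(B)\|A_\st-B_\st\|_F,\qquad \|A-B\|_{F,\tau}=\sqrt2\,\tau\delta.
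$$
Let $\delta\to0$. We see that $\kappa$ in \eqref{maineq} cannot be replaced by a function of $\min\{\kappa(A),\kappa(B)\}$, or by a function of $\kappa$ of sublinear growth.
\end{example}

\begin{example}
The eigenvalues cannot be paired in decreasing order. Let $A=\diag(\delta+\epsilon,-\epsilon)$ and $B=\diag(\epsilon,\delta-\epsilon)$ with $\delta>0$. Then $\kappa=0$ and $\|A-B\|_{F,\tau}=\sqrt2\,\tau\delta$, but $\lambda_1(A)-\lambda_1(B)=2\epsilon$.
\end{example}

\begin{example}\label{ex3}
The proof in \cite{HW53} bounds $d^2$ by $\sum_{i,j}|X_{ij}|^2\rho_{ij}^2$. Here this sum can be far too large. Let $D=\diag(1,-1)$, let $R$ be the rotation through a small angle $\phi>0$, and put
$$
A=\phi D+D\epsilon,\qquad B=\phi RDR^\top+(\cos2\phi)^{-1}D\epsilon.
$$
Both matrices have the eigenvalues $\pm(\phi+\epsilon)$, and $\kappa=\tan(2\phi)/(2\phi)$ is bounded. For fixed $\tau$, Theorem \ref{main} gives $d^2=O(\phi^4)$, whereas $\sum_{i,j}|X_{ij}|^2\rho_{ij}^2\ge8\sin^2\phi$.
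\end{example}

We turn to singular values. For $A\in\DQ^{m\times n}$, let
$$\mathcal H(A)=\begin{bmatrix}O&A\\A^*&O\end{bmatrix}.$$
If $A=U\Sigma V^*$, then $\mathcal H(A)$ is diagonalized by the product of $\diag(U,V)$ and a real orthogonal matrix. Its eigenvalues are the numbers $\pm\sigma_i(A)$ and $|m-n|$ additional zeros. Moreover, $\kappa(\mathcal H(A))\le\max\{\|U_\du\|_2,\|V_\du\|_2\}$.

\begin{Thm}\label{sing}
Let $A,B\in\DQ^{m\times n}$, $s=\min\{m,n\}$, $\tau>0$ and $\kappa=\kappa(\mathcal H(A))+\kappa(\mathcal H(B))$. Then \eqref{maineq} holds with $d_\tau(A,B)$ replaced by
$$
\widetilde d_\tau(A,B)=\min_\nu\Big(\sum_{i=1}^s\min_\pm|\sigma_i(A)\pm\sigma_{\nu(i)}(B)|_\tau^2\Big)^{1/2}.
$$
\end{Thm}

\begin{proof}
Give a pair of dual numbers the cost $c(\alpha,\beta)=\min_\pm|\alpha\pm\beta|_\tau^2$. It does not depend on the signs of $\alpha$ and $\beta$, and $c(\alpha,\beta)\le|\alpha|_\tau^2+|\beta|_\tau^2$. There is a matching of the eigenvalues of $\mathcal H(A)$ and $\mathcal H(B)$ of total cost at most $d_\tau(\mathcal H(A),\mathcal H(B))^2$.

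Suppose some $\alpha=\pm\sigma_i(A)$ is matched with an additional zero. By counting, some additional zero is matched with a number $\beta=\pm\sigma_j(B)$. Replacing these two pairs by $(\alpha,\beta)$ and $(0,0)$ does not increase the cost. So we may assume that the additional zeros are matched with each other.

Count the pairs of the form $(\pm\sigma_i(A),\pm\sigma_j(B))$ for each $i$ and $j$. This gives a nonnegative integer matrix with all row and column sums equal to $2$. By K\"onig's theorem, it is a sum of two permutation matrices, and one of them carries at most half of the cost. Hence
$$\sqrt2\,\widetilde d_\tau(A,B)\le d_\tau(\mathcal H(A),\mathcal H(B)).$$
Since $\mathcal H$ multiplies Frobenius norms by $\sqrt2$, Theorem \ref{main} gives the result.
\end{proof}

The signs are necessary. The $1\times1$ matrices $\epsilon$ and $-\delta+\epsilon$ have $\kappa=0$, and their singular values are $\epsilon$ and $\delta-\epsilon$. The next corollary answers the question in \cite[Remark 5.3]{LHQF}. This special case is elementary and could also be obtained by differentiating Mirsky's inequality.

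\begin{Cor}
If $A,B\in\DQ^{m\times n}$ and $A_\st=B_\st$, then
$$\sum_{i=1}^s\big(\sigma_i(A)_\du-\sigma_i(B)_\du\big)^2\le\|A_\du-B_\du\|_F^2.$$
\end{Cor}

\begin{proof}
Theorem \ref{sing} gives $\widetilde d_\tau(A,B)\le\|A_\du-B_\du\|_F$ for all $\tau$. One choice of the permutation and the signs works for arbitrarily large $\tau$, so it matches the standard parts exactly. Where the standard part is positive, the corresponding term must be a difference. Where it is zero, both infinitesimal parts are nonnegative, so the difference is no larger in modulus than the sum. Hence we may use differences throughout. The permutation preserves each group of equal standard parts. Within a group, both lists of infinitesimal parts are nonincreasing, so the identity is optimal by the rearrangement inequality.
\end{proof}

\section{Schatten norms and higher order dual numbers}\label{higher}

Let $\Alg$ be a commutative associative real algebra with a basis $e_0=1,e_1,\ldots,e_k$ such that
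\begin{equation}\label{tri}
e_ne_r\in{\rm span}\{e_l:l>n\}\qquad\text{for all }n\ge0\text{ and }r\ge1.
\end{equation}
Examples are the dual numbers, the multidual numbers $\R[\epsilon]/(\epsilon^{k+1})$, and the hyper-dual numbers $\R[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2)$. Every finite-dimensional commutative local real algebra with residue field $\R$ has such a basis: order a basis along the powers of the maximal ideal.

A matrix over $\Q\otimes\Alg$ has the form $M=\sum_lM_le_l$ with quaternion matrices $M_l$. Put $\|M\|_{(p)}=\sum_l\|M_l\|_{(p)}$. For invertible $U$, put $\cond(U)=\|U\|_{(\infty)}\|U^{-1}\|_{(\infty)}\ge1$. For $\lambda,\mu\in\C\otimes\Alg$, let $|\lambda|_{\max}$ be the largest modulus of a coefficient of $\lambda$, and put
$$
{\rm dist}(\lambda,\mu)=\min\{|\lambda-\mu|_{\max},\ |\lambda-\bar\mu|_{\max}\}.
$$
The conjugate appears because $\mu$ and $\bar\mu$ are similar over the quaternions.

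\begin{Thm}\label{general}
Let $A=U\diag(\lambda_1,\ldots,\lambda_m)U^{-1}$ and $B=V\diag(\mu_1,\ldots,\mu_m)V^{-1}$ be matrices over $\Q\otimes\Alg$, where $\lambda_i,\mu_j\in\C\otimes\Alg$. For each $2\le p\le\infty$, there is a permutation $\nu$ such that
$$
\big\|\big({\rm dist}(\lambda_i,\mu_{\nu(i)})\big)_{i=1}^m\big\|_p\le C\,\big(\cond(U)\cond(V)\big)^{k+1}\|A-B\|_{(p)}.
$$
The constant $C$ depends only on $\Alg$ and its basis.
\end{Thm}

\begin{proof}
In this proof, $C$ denotes constants depending only on $\Alg$ and its basis. It suffices to treat $p<\infty$, since the remaining case follows by letting $p\to\infty$.

Apply $\mathcal J$ to every coefficient. This preserves the condition numbers, multiplies $\|A-B\|_{(p)}$ by $2^{1/p}$, and replaces the list $(\lambda_i)$ by $(\lambda_i),(\bar\lambda_i)$, and likewise for $(\mu_j)$. As in the proof of Theorem \ref{sing}, a matching of the doubled lists gives a matching of the original lists with at most half the sum of $p$th powers. So we may assume that all matrices are complex, and we bound the quantity $d$ of Section \ref{levels} for $\rho_{ij}=|\lambda_i-\mu_j|_{\max}$.

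Put $K=\cond(U)\cond(V)$ and $\alpha=\|U\|_{(\infty)}\|V^{-1}\|_{(\infty)}$. Let
$$
W=\alpha U^{-1}V,\qquad X=W_0,\qquad E=\alpha U^{-1}(A-B)V.
$$
Then $\|X^{-1}\|_2\le1$, $\|W\|_{(\infty)}\le CK$ and $\|E\|_{(p)}\le CK\|A-B\|_{(p)}$. Moreover, $E_{ij}=(\lambda_i-\mu_j)W_{ij}$. Let $z_l$ be the array of the coefficients of $e_l$ in $\lambda_i-\mu_j$. By \eqref{tri},
\begin{equation}\label{trisys}
E_l=z_l\circ X+\sum_{n<l}z_n\circ Y_{ln},\qquad l=0,\ldots,k.
\end{equation}
Here each $Y_{ln}$ is a fixed linear combination of $W_1,\ldots,W_k$, so $\|Y_{ln}\|_2\le CK$.

Fix a smooth function $\chi$ on $\C$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$. Let $\psi(z)=(1-\chi(z))/z$, with $\psi(0)=0$. The functions $\chi(z)$, $z\chi(z)$ and $\psi_0(z)=(\chi(z)-\chi(2z))/z$ are smooth and compactly supported. Hence they are Fourier transforms of finite measures. The same is true of
$$\psi(z)=\sum_{r\ge1}2^{-r}\psi_0(2^{-r}z).$$

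Let $\gamma=1/(2k+2)$, and let $L\ge1$ be chosen below. Fix a level $t$. On the block $(a,b)$, define the thresholds
$$
s_l=4^{\max\{a,b\}}\big(L\,2^{\gamma|a-b|}\big)^{l-k},\qquad l=0,\ldots,k.
$$
They satisfy $s_l\le4^{\max\{a,b\}}$, and
\begin{equation}\label{thr}
\frac1{s_l}\le L^k\,2^{-|a-b|/2}\,2^{-a-b},\qquad \frac{s_n}{s_l}\le L^{-1}2^{-\gamma|a-b|}\quad(n<l).
\end{equation}
Applying functions entrywise, put
$$
\chi_l=\chi(z_l/s_l),\qquad G_l=s_l^{-1}\,\chi_0\circ\cdots\circ\chi_{l-1}\circ\psi(z_l/s_l).
$$
By Lemma \ref{level}(a), $\chi_0\circ\cdots\circ\chi_k$ vanishes on the block. Therefore the telescoping sum
$$\sum_lG_l\circ z_l=\sum_l\chi_0\circ\cdots\circ\chi_{l-1}\circ(1-\chi_l)$$
has all entries equal to $1$. By \eqref{trisys}, we have on the block
$$
X=\sum_lG_l\circ E_l-\sum_l\sum_{n<l}G_l\circ z_n\circ Y_{ln}.
$$
This defines a decomposition $X(t)=H(t)+Z(t)$, where $H(t)$ is given by the first sum.

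By Lemma \ref{mult}(a), $G_l$ is a $(C/s_l)$-multiplier. For $n<l$, the array $G_l\circ z_n$ contains the factor $z_n\circ\chi_n$, which is a $Cs_n$-multiplier. So $G_l\circ z_n$ is a $(Cs_n/s_l)$-multiplier. By \eqref{thr} and \eqref{diagonals},
$$\|Z(t)\|_2\le CKL^{-1}\sum_r2^{-\gamma|r|}.$$
We choose $L$ to be a sufficiently large constant multiple of $K$, so that $\|Z(t)\|_2\le1/2$. Again by \eqref{thr},
$$
\|H_{ab}(t)\|_{(p)}\le CL^k\,2^{-|a-b|/2}\sum_l2^{-a-b}\|(E_l)_{ab}(t)\|_{(p)}.
$$
Now \eqref{diagonals}, Minkowski's inequality and Lemma \ref{level}(c) give
$$
\Big(\int\|H(t)\|_{(p)}^p\,dt\Big)^{1/p}\le CL^k\sum_r2^{-|r|/2}\cdot4\pi^{1/p}\|E\|_{(p)}\le CK^{k+1}\|A-B\|_{(p)}.
$$
Lemma \ref{level}(d) completes the proof.
\end{proof}

For dual quaternion Hermitian matrices, we obtain separate bounds for the two parts, with one permutation. They include the spectral norm.

\begin{Cor}\label{schatten}
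There is an absolute constant $C$ with the following property. Let $A,B\in\DQ^{m\times m}$ be Hermitian, $\kappa=\kappa(A)+\kappa(B)$ and $2\le p\le\infty$. Then some permutation $\nu$ satisfies both
\begin{align*}
\big\|\big(\lambda_i(A)_\st-\lambda_{\nu(i)}(B)_\st\big)_i\big\|_p&\le C\|A_\st-B_\st\|_{(p)},\\
\big\|\big(\lambda_i(A)_\du-\lambda_{\nu(i)}(B)_\du\big)_i\big\|_p&\le C\big(\|A_\du-B_\du\|_{(p)}+\kappa\|A_\st-B_\st\|_{(p)}\big).
\end{align*}
\end{Cor}

\begin{proof}
Take $\delta>\|A_\st-B_\st\|_{(p)}$ and $\eta>\|A_\du-B_\du\|_{(p)}$, and put $\tau=\kappa+\eta/\delta$. Apply the automorphism $\epsilon\mapsto\epsilon/\tau$. The optimal diagonalizing unitary matrices then have condition numbers at most $4$, and the difference of the two matrices has norm at most $2\delta$. By Theorem \ref{general}, some $\nu$ makes the first left-hand side at most $C\delta$ and the second at most $C\tau\delta=C(\eta+\kappa\delta)$. There are finitely many permutations, so we may let $\delta$ and $\eta$ decrease to their lower bounds.
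\end{proof}

\section{The spectrum at a given tolerance}\label{tolerance}

When $\kappa(A)$ is very large, \eqref{jump} shows that the exact spectrum of $A$ may be unstable. One then chooses a tolerance $\delta$ and treats standard parts closer than $\delta$ as equal. We show that, for most $\delta$, this leads to a spectrum that is essentially independent of the choices made and of noise in the data.

\begin{Def}
Let $A,B\in\DQ^{m\times m}$ be Hermitian, and let $\delta,\eta>0$. We call $B$ a $(\delta,\eta)$-model of $A$ if
$$
\|A_\st-B_\st\|_2\le\delta,\qquad\|A_\du-B_\du\|_F\le\eta\sqrt m,\qquad\kappa(B)\le\eta/\delta.
$$
\end{Def}

The logarithmic measure of a set $S\subset(0,\infty)$ is $\int_Sd\delta/\delta$. The proof below averages over scales, as in regularity lemmas. It uses the filter $x/(x^2+R^2)$, which is familiar from the regularization of adiabatic gauge potentials \cite{PCCPS}.

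\begin{Thm}\label{regular}
Let $A\in\DQ^{m\times m}$ be Hermitian with $\|A_\du\|_2\le1$, and let $0<\eta\le1$.
\begin{itemize}
\item[{\rm(a)}] The matrix $A$ has a $(\delta,\eta)$-model for every $\delta>0$ outside a set of logarithmic measure at most $\eta^{-2}(2+\ln(1/\eta))$.
\item[{\rm(b)}] Let $A'$ be Hermitian with $\|A_\st-A'_\st\|_2\le\delta$ and $\|A_\du-A'_\du\|_F\le\eta\sqrt m$; for instance, $A'=A$. If $B$ and $B'$ are any $(\delta,\eta)$-models of $A$ and $A'$, then one permutation matches their eigenvalues with root mean square error at most $710\,\delta$ in the standard parts and at most $710\,\eta$ in the infinitesimal parts.
\end{itemize}
\end{Thm}

\begin{proof}
(a) After conjugation by a quaternion unitary matrix, we may assume $A_\st=\diag(\alpha_1,\ldots,\alpha_m)$. Write $A_\du=(a_{ij})$. Fix $\delta$, put $R=\delta/\eta$, and let $\xi$ be uniformly distributed in $[0,1)$. Round the eigenvalues to a shifted grid:
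$$
\beta_i=\delta\big(\lfloor\alpha_i/\delta+\xi\rfloor-\xi\big),\qquad B_\st=\diag(\beta_1,\ldots,\beta_m).
$$
Then $0\le\alpha_i-\beta_i<\delta$. Put $x_{ij}=\beta_i-\beta_j$ and $r_{ij}=|\alpha_i-\alpha_j|/\delta$. The probability that $x_{ij}\ne0$ is $\min\{1,r_{ij}\}$. In that event $|x_{ij}|\ge\delta$, and hence $\delta r_{ij}\le|x_{ij}|+\delta\le2|x_{ij}|$.

Let $D$ have the entry $a_{ij}$ where $x_{ij}=0$, and zero entries elsewhere. Define
$$
K_{ij}=-\frac{x_{ij}}{x_{ij}^2+R^2}\,a_{ij},\qquad B_\du=D+KB_\st-B_\st K.
$$
Then $K^*=-K$, and $D$ is Hermitian and commutes with $B_\st$. Since
$$\frac{x}{x^2+R^2}=\int_0^\infty e^{-Rv}\sin(xv)\,dv,$$
Lemma \ref{mult}(a) gives $\|K\|_2\le1/R$. By Proposition \ref{kappa}, $\kappa(B)\le\eta/\delta$.

The $(i,j)$ entry of $A_\du-B_\du$ is zero if $x_{ij}=0$. Otherwise, it is $a_{ij}$ multiplied by
$$
\frac{R^2}{x_{ij}^2+R^2}\le\min\Big\{1,\frac R{2|x_{ij}|}\Big\}\le\min\Big\{1,\frac1{\eta r_{ij}}\Big\}.
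$$
Put $h(r)=\min\{r,1,1/(\eta r)\}$ and $h(0)=0$. The expectation of $\|A_\du-B_\du\|_F^2$ is at most
$$
\Phi(\delta)=\sum_{i,j}|a_{ij}|^2\,h\big(|\alpha_i-\alpha_j|/\delta\big).
$$
So a model exists whenever $\Phi(\delta)\le\eta^2m$. We have $\int_0^\infty h(r)\,dr/r=2+\ln(1/\eta)$ and $\|A_\du\|_F^2\le m$. Therefore
$$\int_0^\infty\Phi(\delta)\,\frac{d\delta}{\delta}\le m\,(2+\ln(1/\eta)),$$
and (a) follows from Markov's inequality.

(b) Put $\tau=\eta/\delta$. We have
$$\|B_\st-B'_\st\|_F\le3\delta\sqrt m,\qquad\|B-B'\|_{F,\tau}\le3\sqrt2\,\eta\sqrt m,\qquad\kappa(B)+\kappa(B')\le2\tau.$$
Theorem \ref{main} gives
$$
d_\tau(B,B')\le\Big(\sqrt{3\sqrt2}+10\sqrt6\Big)^2\eta\sqrt m\le710\,\eta\sqrt m,
$$
which implies both bounds.
\end{proof}

The bound in (a) does not depend on $m$, and its order in $\eta$ cannot be improved.

\begin{Prop}
Let $0<\eta<1/40$ and $L=\lfloor1/(32\eta^2)\rfloor$. There is a Hermitian matrix $A$ of order $2L$ with $\|A_\du\|_2=1$ that has no $(\delta,\eta)$-model for $\delta$ in a set of logarithmic measure $L\ln(1/(40\eta))$.
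\end{Prop}

\begin{proof}
Take
$$A=\bigoplus_{l=1}^L\begin{bmatrix}\eta^l&\epsilon\\ \epsilon&0\end{bmatrix}.$$
Its order $m$ satisfies $\eta\sqrt m\le1/4$. Fix $l$, put $g=\eta^l$, and suppose that $B$ is a $(\delta,\eta)$-model with $4\eta g\le\delta\le g/10$. Write $B_\du=D+KB_\st-B_\st K$ as in \eqref{DK}, with $\|K\|_2\le\eta/\delta$. The matrix $D$ is the block diagonal part of $B_\du$ with respect to the eigenspaces of $B_\st$. Hence $\|D\|_2\le\|B_\du\|_2\le5/4$.

Let $\mathbf e,\mathbf f$ be the two coordinate vectors of the $l$th block. For every $M$, we have $\mathbf e^*(A_\st M-MA_\st)\mathbf f=g\,\mathbf e^*M\mathbf f$. Since $D$ commutes with $B_\st$ and $\|A_\st-B_\st\|_2\le\delta$, it follows that
$$
|\mathbf e^*D\mathbf f|\le\frac{2\delta}g\cdot\frac54\le\frac14,\qquad
|\mathbf e^*(KB_\st-B_\st K)\mathbf f|\le(g+2\delta)\frac\eta\delta\le\frac14+2\eta.
$$
Also $|\mathbf e^*(A_\du-B_\du)\mathbf f|\le1/4$. Thus $1=\mathbf e^*A_\du\mathbf f\le3/4+2\eta$, a contradiction. The $L$ intervals $[4\eta^{l+1},\eta^l/10]$ are disjoint, and each has logarithmic measure $\ln(1/(40\eta))$.
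\end{proof}

\section{Conclusion}\label{concl}

We have shown that both parts of the eigenvalues of dual quaternion Hermitian matrices, and both parts of singular values up to sign, satisfy a Hoffman-Wielandt type inequality in real norms. Their stability is governed by the infinitesimal parts of the eigenvector matrices, with no dependence on the order or on spectral gaps. The method extends to diagonalizable matrices over higher order dual numbers and to Schatten norms with $p\ge2$. For Hermitian matrices with bounded infinitesimal part, it gives a stable regularized spectrum at most tolerances. We have not optimized the numerical constants. We also do not know whether the square roots in \eqref{maineq} can be removed, that is, whether
$$d_\tau(A,B)\le\|A-B\|_{F,\tau}+C\kappa\|A_\st-B_\st\|_F$$
holds with an absolute constant $C$.

\end{document}
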